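# Estimation error of the Reinforced Operation via signed gaps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Value estimation; Mean square error; Order statistics; Reinforced Operation

## Abstract

The Reinforced Operation (RO) of Zhang, Li, Wei, You and Liang combines several value estimates into one that lies just below their median. Their main theorem gives its Mean Square Error (MSE) under independent uniform errors. We prove this theorem by a short count. The gaps between the estimates are labelled +1, 0 or −1, and two extra random points are inserted. The argument treats even and odd ensembles together and uses no order-statistic density, beta integral or covariance. For even ensembles it gives the published formula. For odd ensembles the published formula is false because of an arithmetic slip, and we prove the correct one, which is smaller. The same count yields the MSE ranking of RO and its competitors, with explicit conditions on the bias.

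## 1. Introduction

Many reinforcement learning (RL) methods control estimation error by combining several critics. TD3 [2], Maxmin Q-learning (MQL) [3] and REDQ [4] take a minimum. TADD [5] mixes a minimum with an average, and QMD3 [6] takes a quasi-median. Zhang et al. [1] introduce RO and use it in their algorithm RD3. Their central theoretical result is the exact MSE of RO [1, Theorem 3], from which they derive a ranking of these methods [1, Theorem 4]. We prove both. Their convergence theorem and their other results on bias are separate and are not treated here.

The proof in [1] imports the even case from [6]. For the odd case it starts from the joint density of two order statistics, evaluates a double integral through beta functions and an alternating binomial identity, and assembles two variances and a covariance. One can quote the covariance from David and Nagaraja [7], but this only moves the integral into the reference.

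The simplest earlier route that we know uses uniform spacings [7,8]; see [9] for a recent account of their distribution. One finds the joint density of the ordered sample, changes variables to show that the spacings are uniform on a simplex, computes their second and mixed moments, and expands a quadratic form. Marichal and Kojadinovic [10] give moments for a class that includes all linear combinations of uniform order statistics. The moment values in Lemma 1 below are therefore known, and our contribution is the proof.

We borrow two classical ideas. Replacing an integral by the rank of an extra uniform point is Bayes' billiard argument [11], as presented in [12]. A point falling in a gap creates one more gap of the same kind, which is the mechanism of Laplace's rule of succession and of the Pólya urn [13]. We combine these ideas with a signed label whose average is exactly the centred estimator. The estimator is then handled in one piece, and no distribution of order statistics or spacings has to be found.

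The contributions are as follows:

- We obtain the MSE of RO for every ensemble size from the fact that all orderings of independent uniform points are equally likely.
- We correct the odd case of [1, Theorem 3] and confirm the correction independently for three critics.
- We prove the ranking of [1, Theorem 4] while keeping the bias terms that are dropped there.

## 2. Preliminaries

### 2.1. Value estimation operations

Let $Q_{(1)}\le\cdots\le Q_{(n)}$ be the ordered values of $n\ge2$ estimates $Q_1,\dots,Q_n$. RO returns

$$Q^{RO}=\tfrac12\left(Q_{(\lfloor n/2\rfloor)}+Q_{(\lceil n/2\rceil)}\right).$$

The quasi-median operation (QMO), defined for $n\ge4$, returns $Q_{(\lfloor n/2\rfloor)}$. It agrees with RO when $n$ is even. The minimization operation $MO_N$ returns the least of $N\ge2$ estimates. TADD, as modelled in [1], returns

$$\beta\min(Q_1,Q_2)+(1-\beta)\,\frac{Q_3+Q_4}{2}.$$

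We take $\beta=19/20$, the value underlying the analysis in [1].

### 2.2. Estimation MSE

As in the proof of [1, Theorem 3], the errors $Q_k-Q^{true}$ are independent and uniform on $[\lambda-\mu,\lambda+\mu]$, with $\mu>0$. Write them as $\lambda+\mu X_k$, where the $X_k$ are independent and uniform on $[-1,1]$.

Each operation above has error $\lambda+\mu M$, where $M$ is the same operation applied to the $X_k$. Hence

$$MSE=\mu^2E[M^2]+2\mu\lambda E[M]+\lambda^2. \tag{1}$$

## 3. The proposed method

We first compute the two moments in Equation (1) for the midpoint of any two order statistics. The MSE of RO and the ranking then follow by substitution.

### 3.1. Signed gaps

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent and uniform on $[-1,1]$, and let $M=(X_{(i)}+X_{(j)})/2$ with $1\le i\le j\le n$. Put $p=i$ and $q=n+1-j$. Then*

$$E[M]=\frac{p-q}{n+1},\qquad E[M^2]=\frac{(p-q)^2+p+q}{(n+1)(n+2)}.$$

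**Proof.** Define a label $f$ on $[-1,1]$ that equals $+1$ to the left of $X_{(i)}$, $-1$ to the right of $X_{(j)}$, and $0$ elsewhere. Its average over $[-1,1]$ is

$$\frac{(X_{(i)}+1)-(1-X_{(j)})}{2}=M.$$

Let $U,V$ be two further independent uniform points of $[-1,1]$. Conditioning on $X_1,\dots,X_n$ gives

$$E[M]=E[f(U)],\qquad E[M^2]=E[f(U)f(V)].$$

Ties have probability zero, and all orderings of the $n+2$ points are equally likely. So $U$ is equally likely to fall in each of the $n+1$ gaps into which the $X_k$ cut $[-1,1]$. Of these gaps, $p$ have label $+1$ and $q$ have label $-1$. Thus

$$E[f(U)]=\frac{p-q}{n+1},\qquad E[f(U)^2]=\frac{p+q}{n+1}.$$

The point $U$ splits its gap into two gaps with the same label. There are now $n+2$ gaps, whose labels sum to $p-q+f(U)$. Given only the ordering of $X_1,\dots,X_n,U$, which determines all these labels, $V$ is equally likely to fall in each gap. Therefore

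$$E[f(U)f(V)]=E\left[f(U)\,\frac{p-q+f(U)}{n+2}\right]=\frac{(p-q)^2+p+q}{(n+1)(n+2)}.\qquad\square$$

### 3.2. Estimation MSE of the Reinforced Operation

**Theorem 1** ([1, Theorem 3], with the odd case corrected). *Let $\mu>0$ and $\lambda\in\mathbb R$. For odd $n\ge3$,*

$$MSE(RO)=\frac{\mu^2}{n+2}-\frac{2\mu\lambda}{n+1}+\lambda^2, \tag{2}$$

*and for even $n\ge2$,*

$$MSE(RO)=\frac{\mu^2}{n+1}-\frac{2\mu\lambda}{n+1}+\lambda^2. \tag{3}$$

**Proof.** For RO we have $p=\lfloor n/2\rfloor$ and $q=p+1$. Lemma 1 gives

$$E[M]=-\frac1{n+1},\qquad E[M^2]=\frac{2p+2}{(n+1)(n+2)}.$$

The numerator $2p+2$ is $n+1$ for odd $n$ and $n+2$ for even $n$. Substitute in Equation (1). $\square$

Equation (3) is Equation (8) of [1], since $n^2+3n+2=(n+1)(n+2)$. Equation (2) replaces Equation (7) of [1], as explained in Section 4. In both cases the MSE tends to $\lambda^2$ as $n\to\infty$.

### 3.3. Comparison with other operations

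The ranking in [1] assumes $\mu\gg\lambda>0$ and is obtained by dropping every term that contains $\lambda$. The next theorem keeps those terms.

**Theorem 2.** *Let $n\ge4$, $N\ge2$ and $\rho=\lambda/\mu\in[0,1/5]$. If $n$ is odd, assume also that $\rho\le2/(n+2)$. Then*

$$MSE(RO)\le MSE(QMO)<MSE(TADD)<MSE(MO_2)\le MSE(MO_N).$$

*For odd $n$, the condition $\rho\le2/(n+2)$ is necessary for the first inequality.*

**Proof.** By Equation (1), it suffices to compare $g=E[M^2]+2\rho E[M]$. Lemma 1 gives the first three rows below. The last row follows by independence from the second row with $N=2$ and the third row.

| Operation | $(p,q)$ | $E[M]$ | $E[M^2]$ |
|---|---|---|---|
| QMO, $n=2m+1$ | $(m,m+2)$ | $-\frac{2}{n+1}$ | $\frac{n+5}{(n+1)(n+2)}$ |
| $MO_N$ | $(1,N)$ | $-\frac{N-1}{N+1}$ | $\frac{N^2-N+2}{(N+1)(N+2)}$ |
| Average of two | $(1,1)$ | $0$ | $\frac16$ |
| TADD | | $-\frac{19}{60}$ | $\frac{\beta^2}{3}+\frac{(1-\beta)^2}{6}=\frac{241}{800}$ |

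For even $n$, RO and QMO coincide. For odd $n$,

$$g(QMO)-g(RO)=\frac{2}{n+1}\left(\frac{2}{n+2}-\rho\right).$$

This proves the first inequality and the necessity claim.

Next, $g(TADD)=\frac{241}{800}-\frac{19}{30}\rho$. For even $n\ge4$ we have $g(QMO)=\frac{1-2\rho}{n+1}\le\frac{1-2\rho}{5}$, so

$$g(TADD)-g(QMO)\ge\frac{81}{800}-\frac{7\rho}{30}>0.$$

For odd $n\ge5$,

$$g(QMO)=\frac{1+\frac3{n+2}-4\rho}{n+1}\le\frac{\frac{10}{7}-4\rho}{6}=\frac5{21}-\frac{2\rho}{3}<g(TADD).$$

Finally,

$$g(MO_2)-g(TADD)=\frac{77}{2400}-\frac{\rho}{30}>0,$$

and for $N\ge3$,

$$g(MO_N)-g(MO_2)=\frac{2(N-2)}{3(N+1)}\left(\frac{N-1}{N+2}-2\rho\right)\ge0,$$

because $\frac{N-1}{N+2}\ge\frac25\ge2\rho$. $\square$

RD3 uses RO and QMD3 uses QMO. In [1, Theorem 4], MQL, TD3 and REDQ are all represented by the same minimization operation, so their MSEs are equal by definition. Theorem 2 thus gives the whole ranking stated there.

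## 4. Checks of the odd case

### 4.1. Three critics

For odd $n$, Equation (7) of [1] gives the coefficient of $\mu^2$ as

$$\frac{n^2+4n+3}{(n+1)^2(n+2)}.$$

At $n=3$ this is $3/10$, whereas Equation (2) gives $1/5$. We decide between them without Lemma 1.

Put $W=(X_{(3)}+1)/2$. Then $P(W\le w)=w^3$ on $[0,1]$, so $E[W]=3/4$ and $E[W^2]=3/5$. Given $W$, the other two points, taken without sorting, are independent and uniform on $[-1,2W-1]$. Their average is $M$, which has conditional mean $W-1$ and conditional variance $W^2/6$. Hence

$$E[M^2]=E[(W-1)^2]+\frac{E[W^2]}{6}=\frac1{10}+\frac1{10}=\frac15.$$

The published odd formula is therefore false as printed.

### 4.2. Origin of the discrepancy

The proof in [1] reaches a correct general variance formula, with numerator

$$(j+2i)(n+1-j)+in+i-i^2.$$

At $i=(n-1)/2$ and $j=(n+1)/2$ this equals $n^2+n-1$, but the next line of [1] has $n^2+3n+1$. As a result, the MSE is overstated by $2\mu^2/((n+1)(n+2))$. The printed expression remains a valid upper bound, and the correction favours RO.

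## 5. Conclusion

The centred output of RO is the average of a label taking the values +1, 0 and −1. Its first two moments can be read off by inserting two random points and counting gaps. This gives a self-contained proof of the exact MSE for every ensemble size, corrects the published odd case, and yields the ranking of the operations under explicit conditions on $\lambda/\mu$.
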